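# On a Converse to the Consistency of the Empirical Likelihood ABC Posterior for a Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood ABC posterior (ABCel) of Chaudhuri, Ghosh and Pham is consistent under three assumptions on the summary statistics. We show that this theorem has a converse when the parameter is a normal mean in a compact interval. Take any data-dependent densities that concentrate at the true value at some common rate, however slow, and that vary little over distances $n^{-\gamma}$ for some $\gamma<1$. We construct a sufficient five-dimensional summary, satisfying the three assumptions, whose ABCel posterior agrees asymptotically with these densities in total variation. This holds for every large enough subexponential number $m$ of replications. The assumptions therefore imply no rate of contraction, no limiting shape and no coverage. We also find the limit of ABCel in the same model when the summaries are the first $r$ joint moments, with $r$ even. For all $m$ with $m/n^{1/4}\to\infty$ and $\log m=o(n)$, the rescaled posterior tends to the density proportional to $\exp(-rE\log|t+Z|)$, where $Z$ is standard normal. The limiting coverage is the same for all such $m$, and it decays like $r^{-1/2}$.

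## 1. Introduction

Many statistical models are easy to simulate but have no usable likelihood. Approximate Bayesian computation (ABC) compares summaries of simulated and observed data in order to approximate the posterior given the observed summary. For rejection ABC and for synthetic likelihood, there are known conditions under which the approximation is asymptotically normal and has correct coverage (Frazier et al., 2018, 2023).

Empirical likelihood was brought into ABC by Mengersen et al. (2013). The ABCel posterior of Chaudhuri, Ghosh and Pham (2024), which builds on Chaudhuri et al. (2018, 2020), needs only simulations. It reweights $m$ replicated summaries so that their mean equals the observed summary. Its log-likelihood is the mean of the log-weights plus an estimate of differential entropy.

Chaudhuri, Ghosh and Pham prove that ABCel is consistent, and they suggest that more is true. They argue that it approximates the target posterior when the summaries nearly determine the data density. Their simulations indicate that coverage lost by adding summaries can be regained by increasing $m$. They close by asking when the posterior is asymptotically normal.

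We examine how far their theorem can be strengthened. We use the model of their first numerical study, a normal sample with unknown mean.

### 1.1. Notations

We write $\bar X$ for the mean of a data set $X$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_a$ for the $L^a$ norm of a random variable. The variable $Z$ is standard normal with distribution function $\Phi$. Constants $c,C$ do not depend on $n$. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

### 1.2. A converse to consistency

Theorem 1 shows that ABCel can reproduce any procedure that is consistent at a common rate and satisfies a mild smoothness condition. The summary is the sample mean together with four further statistics, and it satisfies every assumption of the consistency theorem. Since it is sufficient, its target is always the exact posterior.

### 1.3. A limit for joint moments

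The summaries in Theorem 1 are built for the purpose. Theorem 2 treats a classical choice, the minimum variance unbiased estimators of $\theta,\dots,\theta^r$ in the nonparametric model. They carry the same information as the first $r$ sample moments. For even $r$ we find the limit of ABCel for every subexponential $m$ that makes the likelihood at the true value positive with high probability. The limit is not normal, and for large $r$ its intervals are too short by a factor of about $\sqrt r$.

### 1.4. Connection to earlier work

Both results come from one mechanism. Suppose that the observed summary lies close to a hyperplane supporting the replicates. Then the mean log-weight is governed by the mean logarithmic distance of the replicates from that hyperplane.

The closest earlier statement we know is Theorem 5 of Honda and Takemura (2011). It gives this formula for a minimum divergence problem on an interval, and it is related to the usual dual form of empirical likelihood (Owen, 2001). Ghosh and Chaudhuri (2019) study a single biased constraint with errors unbounded in both directions. There the boundary recedes as $m$ grows, and the likelihood flattens. In our examples the observed summary stays near the boundary. ABCel then becomes a posterior based on a loss, in the sense of Bissiri et al. (2016), and the geometry of the summary selects the loss.

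## 2. The ABC Empirical Likelihood Posterior

### 2.1. Setup

Let $\Theta$ be a compact interval with a continuous positive prior density $\pi(\theta)$, and let $\theta_o$ be an interior point. A data set generated at $\theta$ consists of $n$ independent $N(\theta,1)$ variables. The observed data $X_o$ are generated at $\theta_o$. For each $\theta$, the replicates $X_1(\theta),\dots,X_m(\theta)$ are independent of each other and of $X_o$. They may depend on $\theta$ in any jointly measurable way.

For a summary $s:\mathbb R^n\to\mathbb R^r$, put $s_o=s(X_o)$ and $s_i=s(X_i(\theta))$. Define
$$
K(\theta)=\max\Big\{\prod_{i=1}^m(mw_i)^{1/m}:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_is_i=s_o\Big\},
$$
with $K=0$ if the problem is infeasible. Then $0\le K\le1$, and invertible affine maps of the summary leave $K$ unchanged.

Let $\rho_{j,i}$ be the distance from $s_i$ to its $j$th nearest neighbour among the replicates. Up to a constant, ABCel uses the entropy estimate of Berrett et al. (2019),
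$$
\hat H(\theta)=\frac rm\sum_{i=1}^m\sum_{j=1}^k\nu_j\log\rho_{j,i},\qquad \sum_j\nu_j=1 .
$$
We allow any $k\le m^{1/4}$ and any non-random weights, of either sign, with $\sum_j|\nu_j|\le C$.

There are two versions of the posterior:
$$
\hat\Pi(\theta)\propto\pi(\theta)K(\theta)e^{\hat H(\theta)},\qquad 
\bar\Pi(\theta)\propto\pi(\theta)E\big[K(\theta)e^{\hat H(\theta)}\mid X_o\big].
$$
The first is the original definition. The second is the target of a pseudo-marginal sampler that draws fresh replicates at each proposal (Andrieu and Roberts, 2009).

We say that ABCel *merges with* densities $\psi_n$ depending on $X_o$ if both $\int|\hat\Pi-\psi_n|$ and $\int|\bar\Pi-\psi_n|$ tend to zero in probability. By Fubini's theorem and Markov's inequality, this holds if there are $c_n=c_n(X_o)>0$ with
$$
\int_{\mathbb R} E\Big[\big|c_n\pi(\theta)K(\theta)e^{\hat H(\theta)}-\psi_n(\theta)\big|\ \Big|\ X_o\Big]d\theta\to0\quad\text{in probability.}\tag{1}
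$$
Here $\pi=0$ outside $\Theta$. From now on, expectations involving replicates are conditional on $X_o$. Proofs are in the Appendix.

### 2.2. Bounds on the Empirical Likelihood

The following elementary form of duality is all that we need.

**Lemma 1.** *(a) If $g$ is affine and $g(s_i)>0$ for all $i$, then $K\le|g(s_o)|\prod_i g(s_i)^{-1/m}$.*

*(b) Let $u_i>0$ and $u=\sum_iu_i<1$. If the point*
$$
s^*=\frac{s_o-\sum_iu_is_i}{1-u}
$$
*lies in the convex hull of $s_1,\dots,s_m$, then $K\ge\prod_i(mu_i)^{1/m}$.*

### 2.3. Differential Entropy Estimation

We need $\hat H$ to concentrate, but not necessarily around the entropy. Let $\tilde H$ be $\hat H$ with each $\rho_{j,i}$ clipped to the interval $[m^{-6},m]$, and put $h_n(\theta)=E\tilde H(\theta)$.

**Lemma 2.** *Suppose that $m\ge n^{1/4}$, that the first coordinate of $s$ is $\bar X$, and that each moment of $|s|$ is bounded uniformly in $n$ and $\theta\in\Theta$. Then*
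$$
\sup_{\theta\in\Theta}\big\|e^{\hat H(\theta)-h_n(\theta)}-1\big\|_2\to0 .
$$

## 3. A Converse to Posterior Consistency

Write $\xi_i(\theta)=s(X_i(\theta))-E_\theta s$. Theorem 4 of Chaudhuri, Ghosh and Pham (2024) asserts that ABCel converges to the point mass at $\theta_o$ under the following assumptions.

- **(A1)** For an increasing sequence $b_n\to\infty$, $E_\theta s=b_n\{\mathfrak s(\theta)+o(1)\}$. The function $\mathfrak s$ is one-to-one, continuous at $\theta_o$, and bounded away from $\mathfrak s(\theta_o)$ outside each neighbourhood of $\theta_o$.
- **(A2)** The errors $\xi_i(\theta)$ are identically distributed, have full support and give positive mass to every orthant. In each orthant the largest $|\xi_i(\theta)|$ tends to infinity in probability, uniformly in $\theta$.
- **(A3)** $\max_{i\in\{o,1,\dots,m\}}|\xi_i(\theta)|/b_n\to0$ in probability, uniformly in $\theta$.

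### 3.1. Construction of the Summary Statistics

Let $J\ge2$ and $M\ge1$ be integers, both of size $e^{o(n)}$. Suppose we are given a measurable labelling $\ell:\mathbb R^n\to\mathbb Z_J$ of data sets and measurable functions $d_j:\mathbb R\to[0,M]$, $j\in\mathbb Z_J$. Put
$$
F_j(\theta)=E_\theta\, d_j(\bar X).
$$
We construct a summary whose ABCel log-likelihood is approximately $F_{\ell(X_o)}(\theta)$, up to a constant. Set
$$
D=4nJM,\quad \delta=e^{-D},\quad I=nD,\quad N=IJ,\quad \kappa=N^{-2},\quad \omega=e^{2\pi\mathrm i/N}.
$$
Identify $\mathbb R^4$ with $\mathbb C^2$. For $\alpha\in\mathbb Z_N$ and $j\in\mathbb Z_J$ define
$$
p_\alpha=(\omega^\alpha,0),\qquad q_j=(0,\omega^{Ij}),\qquad g_\alpha(z,z')=1-\operatorname{Re}(\omega^{-\alpha}z+\omega^{-I\alpha}z').
$$
The hyperplane $\{g_\alpha=0\}$ contains $p_\alpha$. It contains $q_j$ exactly when $\alpha\equiv j \pmod J$. Let $f_{\alpha1},f_{\alpha2},f_{\alpha3}$ be orthonormal vectors parallel to it.

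Given a data set $X$, draw $Y\in\mathbb R^4$ from one of four types.

1. With probability $1-3/n$, take $Y=(1-\delta)p_\alpha$, where $\alpha$ is uniform on the $I$ values with $\alpha\equiv\ell(X)\pmod J$.
2. With probability $1/n$, take $Y=(1-e^{-nJd_j(\bar X)})q_j$, where $j$ is uniform on $\mathbb Z_J$.
3. With probability $1/n$, take $Y=p_\alpha\pm\kappa f_{\alpha l}$, where $\alpha\in\mathbb Z_N$, $l$ and the sign are uniform.
4. With probability $1/n$, take $Y$ uniform on $\{-1/5,1/5\}^4$.

With an independent standard normal vector $G\in\mathbb R^4$, define
$$
s(X)=b_n\big(\bar X,\ e^{-n}(Y+\delta^3G)\big),\qquad b_n=ne^n.\tag{2}
$$

No external randomisation is needed. Given $(\bar X,\ell(X))$, the first component of $X$ has an atomless conditional law that is free of $\theta$. Its conditional probability integral transform is uniform and independent of $(\bar X,\ell(X))$ under every $\theta$. We generate all the choices above from this variable, so $s$ is a function of the data.

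The observed summary is usually of type 1, and so it lies close to one hyperplane. The replicates of type 2 near that hyperplane record $d_j(\bar X)$ in their logarithmic distance from it. Types 3 and 4 make the constraints feasible.

**Lemma 3.** *Let $\epsilon_n\to0$, $m\ge(nJM)^4e^{n\epsilon_n^2}$ and $\log m=o(n)$. The summary (2) has a positive density on $\mathbb R^5$ and satisfies (A1)–(A3). Moreover, there are constants $h_n$ such that*
$$
R(\theta)=\frac{K(\theta)e^{\hat H(\theta)-h_n}}{2\delta\exp F_{\ell(X_o)}(\theta)}
$$
*satisfies*
$$
\sup_{\theta\in\Theta}ER(\theta)\le C,\qquad \sup_{\theta\in\Theta,\ |\theta-\bar X_o|\le\epsilon_n}E|R(\theta)-1|\to0,
$$
*uniformly over $X_o$ in a set whose probability tends to one.*

### 3.2. Posteriors that ABCel Can Produce

Let $\psi_n(\theta\mid x)$ be a probability density in $\theta\in\mathbb R$, jointly measurable in $\theta$ and $x\in\mathbb R^n$. Suppose there are $\epsilon_n\to0$ and $\gamma<1$ such that the following limits hold in probability for every interior $\theta_o$.

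- **(C1)** (Consistency) $\int_{|\theta-\theta_o|>\epsilon_n}\psi_n(\theta\mid X_o)\,d\theta\to0$.
- **(C2)** (Smoothness) $\sup_{|u|\le n^{-\gamma}}\int|\psi_n(\theta+u\mid X_o)-\psi_n(\theta\mid X_o)|\,d\theta\to0$.

The densities need not come from a prior, and they may depend on the whole data set. Condition (C2) allows detail much finer than the statistical scale $n^{-1/2}$.

**Theorem 1.** *In the setup of Section 2.1, let $\psi_n$ satisfy (C1) and (C2). There are summaries $s^{(n)}:\mathbb R^n\to\mathbb R^5$ and numbers $m_n^0=e^{o(n)}$, not depending on $\theta_o$ or on the prior, for which the following hold whenever $m\ge m_n^0$ and $\log m=o(n)$.*

*(a) The summary has a positive density. Its first coordinate is a multiple of $\bar X$, so it is sufficient.*

*(b) Assumptions (A1)–(A3) are satisfied.*

*(c) For every interior $\theta_o$, ABCel merges with $\psi_n(\cdot\mid X_o)$.*

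**Remark 1.** Let $\psi$ be any density on $\mathbb R$. Let $\beta_n\to0$ and $\sigma_n\to0$, with $\sigma_n\ge n^{-\gamma'}$ for some $\gamma'<1$. Then
$$
\psi_n(\theta\mid X_o)=\sigma_n^{-1}\psi\{(\theta-\bar X_o-\beta_n)/\sigma_n\}
$$
satisfies (C1) with $\epsilon_n=|\beta_n|+\sigma_n^{1/2}+n^{-1/4}$. It satisfies (C2) for any $\gamma\in(\gamma',1)$, since translation is continuous in $L^1$.

Thus every limiting density occurs under (A1)–(A3), and contraction can be arbitrarily slow. The correct normal limit is one possibility. Another is $N(\bar X_o+1/\log n,\,1/n)$. It has the correct shape and variance, yet the coverage of its equal-tailed intervals tends to zero.

**Remark 2.** Polynomially many replications suffice for the densities $N(\bar X_o+\beta_n,\sigma^2/n)$, where $\sigma>0$ is fixed and $\beta_n=o(\sqrt{\log n/n})$. Let $\ell$ select the point $t_j$ nearest to $\bar X+\beta_n$ in a grid of mesh $1/n$ in $\Theta$. Take
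$$
d_j(x)=\max\{M-n(x-t_j)^2/(2\sigma^2),0\},\qquad M=\lceil n(|\Theta|+1)^2/\sigma^2\rceil,
$$
where $|\Theta|$ is the length of $\Theta$. Then $F_j(\theta)=M-\{1+n(\theta-t_j)^2\}/(2\sigma^2)+o(1)$ uniformly. Lemma 3 with $\epsilon_n^2=\log n/n$ gives (1) once $m\ge Cn^{13}$ and $\log m=o(n)$.

## 4. An Illustrative Example: Joint Moments

Fix an even integer $r\ge2$ and take $s=(U_1,\dots,U_r)$, where
$$
U_l(x)=\binom nl^{-1}\sum_{j_1<\dots<j_l}x_{j_1}\cdots x_{j_l}.
$$
Then $U_1=\bar X$ and $E_\theta U_l=\theta^l$. By Newton's identities, $s$ is a one-to-one polynomial function of the first $r$ sample moments. Like the sample moments, it does not have the full support required in (A2). We establish feasibility directly. Define
$$
\mathcal L(t)=E\log|t+Z|,\qquad \Psi_r(t)=\frac{e^{-r\mathcal L(t)}}{\int e^{-r\mathcal L(u)}du}.
$$
The density $\Psi_r$ has tails of order $|t|^{-r}$.

**Theorem 2.** *In the setup of Section 2.1, let $s=(U_1,\dots,U_r)$ with $r$ even, and let $\log m=o(n)$.*

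*(a) $K(\theta_o)>0$ with high probability if and only if $m/n^{1/4}\to\infty$.*

*(b) If $m/n^{1/4}\to\infty$, then ABCel merges with $\sqrt n\,\Psi_r\{\sqrt n(\theta-\bar X_o)\}$.*

*(c) In that case the coverage of the equal-tailed $1-\alpha$ credible interval tends to $2\Phi(c_r)-1$, where $c_r$ is the $1-\alpha/2$ quantile of $\Psi_r$. As $r\to\infty$,*
$$
\sqrt r\,c_r\to\Phi^{-1}(1-\alpha/2),\qquad 2\Phi(c_r)-1\sim\sqrt{\frac{2}{\pi r}}\;\Phi^{-1}(1-\alpha/2).
$$

**Remark 3.** The target posterior is the same for every $r$, since $U_1$ is sufficient. The limit of ABCel depends on $r$, but it is the same throughout the stated range of $m$. Within that range, increasing the number of replications cannot restore the coverage lost by adding summaries.

## 5. Discussion

Theorem 1 shows that a rate, a limit law or a coverage guarantee for ABCel needs assumptions beyond (A1)–(A3), even for a sufficient summary in a normal model. Remark 1 shows that normal Q–Q plots would not by themselves establish validity. Theorem 2 shows that severe undercoverage also occurs with polynomial summaries that are equivalent to sample moments. Further assumptions should therefore control the position of the observed summary within the convex hull of the replicates.

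We have not determined whether fewer than five summaries suffice in Theorem 1. Nor do our results describe $\bar\Pi$ for joint moments when $m=O(n^{1/4})$.

## Appendix A. Proofs of Results in Section 2

*Proof of Lemma 1.* For feasible $w$, the arithmetic–geometric mean inequality gives
$$
\prod_i\{mw_ig(s_i)\}^{1/m}\le\sum_iw_ig(s_i)=g(s_o).
$$
This proves (a). For (b), write $s^*=\sum_iw_i's_i$ as a convex combination. The weights $w_i=u_i+(1-u)w_i'$ are feasible, and $w_i\ge u_i$. $\square$

*Proof of Lemma 2.* We use the cone argument of Stone (1977). Cover $\mathbb R^r$ by finitely many cones with apex $x$ and angular diameter at most $60^\circ$. In each cone, order the other points by their distance from $x$. Every point after the $k$th has $k$ earlier points at least as close to it as $x$ is. Hence inserting or deleting $x$ changes the first $k$ neighbour distances of at most $Ck$ points.

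Replacing one replicate therefore changes $\tilde H$ by at most $Ck\log m/m$. By the bounded differences inequality (McDiarmid, 1989), for every real $a$,
$$
Ee^{a(\tilde H-h_n(\theta))}\le\exp(Ca^2k^2\log^2m/m)\to1.
$$

Next put $f(u)=\log^+(m^{-6}/u)$ and $\rho_i'=\min_{j\ne i}|\bar X_i-\bar X_j|$. Then $|\hat H-\tilde H|\le C(T_1+T_2)$, where
$$
T_1=\log^+\big(2\max_i|s_i|/m\big),\qquad T_2=\frac1m\sum_if(\rho_i').
$$
For $a>1$ we have $Ee^{aT_1}\le1+C_am^{1-a}\to1$.

For $i\ge2$ put $\rho_i''=\min_{j<i}|\bar X_i-\bar X_j|$. Each gap between consecutive ordered means supplies at most two of the $\rho_i'$. Charge the gap to its endpoint with the larger index $i$, so that $\rho_i''$ is at most the gap. Each index is charged at most twice, and so $T_2\le4m^{-1}\sum_{i\ge2}f(\rho_i'')$.

Given the earlier means, $P(\rho_i''<u)\le m\sqrt n\,u\le m^3u$. Thus $f(\rho_i'')$ exceeds $x\ge0$ with conditional probability at most $m^{-3}e^{-x}$. Successive conditioning gives $Ee^{aT_2}\le(1+m^{-3})^m\to1$ for $m\ge8a$.

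Hölder's inequality now gives $\limsup_n\sup_\theta Ee^{a(\hat H-h_n(\theta))}\le1$ for every real $a$. The cases $a=2$ and $a=-1$, with Jensen's inequality, prove the lemma. $\square$

## Appendix B. Proofs of Results in Section 3

*Proof of Lemma 3.* We shall use the relations
$$
\log N=o(n),\qquad \sqrt\delta=o(\kappa),\qquad m\delta\to0,\qquad D^2=o(m).
$$
Write $Y'=Y+\delta^3G$.

**The assumptions.** The Gaussian term gives a positive density. Assumption (A1) holds with $\mathfrak s(\theta)=(\theta,0,0,0,0)$, and (A3) holds because $\log m=o(n)$.

Types 1, 3 and 4 have mean zero, so $|E_\theta Y|\le1/n$. Considering type 4 alone, for large $n$ an error lies in any given orthant and has norm at least $n/10$ with probability at least $1/(64n)$. Since $m/n\to\infty$, (A2) follows.

**The mean logarithmic distance.** With high probability $Y_o$ is of type 1 and $|G_o|\le1/\delta$. Fix such an $X_o$. Write $Y_o=(1-\delta)p_\alpha$, $j=\ell(X_o)$ and $g=g_\alpha$. We claim that $0\le g(Y)\le3$ always, and that
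$$
E_\theta\log\{g(Y)+\eta\}=-\log2-F_j(\theta)+o(1)\tag{3}
$$
uniformly in $\alpha$, $\theta$ and $\eta\in[\delta^2,\sqrt\delta]$.

Consider type 1, conditionally on $\ell(X)=j'$. If its index is $\alpha'\ne\alpha$, then $g(p_{\alpha'})=\frac12|1-\omega^{\alpha'-\alpha}|^2\ge8\kappa$. Hence
$$
g(Y)+\eta=\tfrac12|1-\omega^{\alpha'-\alpha}|^2\{1+o(1)\}.
$$
Since $\omega^J$ is a primitive $I$th root of unity,
$$
\prod_{\alpha'\equiv j'\ (\mathrm{mod}\ J),\ \alpha'\ne\alpha}|1-\omega^{\alpha'-\alpha}|=
\begin{cases}I,&j'=j,\\ |1-\omega^{I(j'-j)}|\in[4/J,2],&j'\ne j.\end{cases}
$$
For $\alpha'=\alpha$ we have $g(Y)=\delta$, and this index contributes $O(D/I)=o(1)$. So type 1 contributes $-\log2+o(1)$ to (3).

Type 2 with index $j$ has probability $1/(nJ)$, and then $g(Y)=e^{-nJd_j(\bar X)}\ge\delta^{1/4}$. It contributes $-F_j(\theta)+o(1)$.

Type 3 with index $\alpha$ has $g(Y)=0$ and contributes $O\{D/(nN)\}=o(1)$. In every remaining case $\kappa\le g(Y)\le3$. These cases have total probability at most $3/n$, so they contribute $O(\log N/n)=o(1)$. This proves (3).

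The variable $\log\{g(Y)+\eta\}$ lies in an interval of length $3D$, and $D^2=o(m)$. Hoeffding's lemma and (3) therefore give, uniformly,
$$
\frac{\prod_i\{g(Y_i)+\eta\}^{-1/m}}{2e^{F_j(\theta)}}\to1\quad\text{in }L^2.\tag{4}
$$

**Upper bound.** By affine invariance we compute $K$ from $(\bar X,Y')$. Let $\mathcal G$ be the event that $\max_i|G_i|\le1/\delta$. Then $P(\mathcal G^c)\le Cm\delta^4=o(\delta^2)$. On $\mathcal G$ we have $|g(Y_i')-g(Y_i)|\le2\delta^2$ for all $i$. Applying Lemma 1(a) to $g+3\delta^2$ gives
$$
K\le(\delta+5\delta^2)\prod_i\{g(Y_i)+\delta^2\}^{-1/m}+1_{\mathcal G^c}.
$$
Since $F_j\ge0$, (4) shows that $K/(2\delta e^{F_j})$ is bounded above by a variable tending to one in $L^2$, uniformly over $\Theta$.

**Lower bound.** Let $|\theta-\bar X_o|\le\epsilon_n$. Consider the six points $p_\alpha\pm\kappa f_{\alpha l}$ and the sixteen points of type 4. The probability that a replicate has $Y_i$ equal to a given one of them and $\bar X_i\ge\bar X_o+n^{-1/2}$ is at least
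$$
\frac{1-\Phi(\sqrt n\epsilon_n+1)}{6nN}\ge\frac{c\,e^{-n\epsilon_n^2}}{n^3J^2M}.
$$
The same bound holds for $\bar X_i\le\bar X_o-n^{-1/2}$. By the choice of $m$, all 44 possibilities occur with high probability. The hull of the points $(\bar X_i,Y_i)$ then contains
$$
[\bar X_o-n^{-1/2},\bar X_o+n^{-1/2}]\times\mathcal P,\tag{5}
$$
where $\mathcal P$ is the hull of the origin and the six points.

For large $n$, the set $\mathcal P$ contains every $y$ with $g(y)\ge0$ and $|y-p_\alpha|\le C\sqrt\delta$. Indeed, $1-g$ is linear, so $y/\{1-g(y)\}$ lies in $\{g=0\}$. It is within $o(\kappa)$ of $p_\alpha$, and hence in the hull of the six points.

Now take
$$
u_i=\frac{(1-1/n)\,\delta}{m\{g(Y_i)+\sqrt\delta\}},
$$
so that $u\le\sqrt\delta$. Write $s^*=(x^*,y^*)$ for the point in Lemma 1(b). With high probability $\mathcal G$ holds and $\max_i|\bar X_i-\bar X_o|\le1$. Then $\sum_iu_ig(Y_i')\le(1-1/n)\delta$, and so
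$$
|x^*-\bar X_o|+|y^*-p_\alpha|\le C\sqrt\delta,\qquad g(y^*)\ge\delta/n-2\delta^2 .
$$
Thus the ball of radius $\delta^2$ about $s^*$ lies in the set (5). Replacing each $Y_i$ by $Y_i'$ changes the support function of the hull by at most $\delta^2$ in every unit direction. Therefore $s^*$ lies in the hull of the points $(\bar X_i,Y_i')$.

Lemma 1(b) and (4) give $K/(2\delta e^{F_j})\ge1-o_P(1)$. Together with the upper bound, this ratio tends to one in $L^2$, uniformly for $|\theta-\bar X_o|\le\epsilon_n$.

**The entropy.** Dividing $s$ by $b_n$ shifts $\hat H$ by a constant, and Lemma 2 applies to $s/b_n$. Its neighbour distances differ from those of the means alone by at most $2e^{-n}\max_i|Y_i'|$. The clipped logarithm is $m^6$-Lipschitz. So $h_n(\theta)$ is within $Cm^7e^{-n}=o(1)$ of the value computed from the means alone. By translation invariance, that value is free of $\theta$. Both assertions about $R$ now follow from the Cauchy–Schwarz inequality. $\square$

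*Proof of Theorem 1.* We may assume that $\gamma>0$. After adding $n^{-1/4}$ to $\epsilon_n$, condition (C1) holds with $\bar X_o$ in place of $\theta_o$.

**The labels.** Divide $\Theta$ into $T=\lceil|\Theta|n^\gamma\rceil$ cells of equal length $\Delta\le n^{-\gamma}$. Let $a_l(x)$ be the integer part of $n$ times the mass that $\psi_n(\cdot\mid x)$ gives to cell $l$. Put $\ell(x)=(a_1(x),\dots,a_T(x))$. We identify the possible labels with $\mathbb Z_J$, where $J=(n+1)^T=e^{o(n)}$.

For a label $j=(a_1,\dots,a_T)$, let $\varphi_j=\log(1+na_l)$ on cell $l$ and $\varphi_j=0$ outside $\Theta$. Then $0\le\varphi_j\le3\log n$. For $j=\ell(X_o)$, comparison with the cell averages of $\psi_n$ gives
$$
\int_\Theta\Big|\frac{e^{\varphi_j}}{n^2\Delta}-\psi_n\Big|\le\frac{|\Theta|}{n^2\Delta}+\frac Tn+2\sup_{|u|\le\Delta}\int|\psi_n(\theta+u)-\psi_n(\theta)|\,d\theta.\tag{6}
$$
By (C2), this tends to zero in probability.

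**Smoothing.** Put $\Omega=n^{(1+\gamma)/2}$ and $\lambda=(\Omega\Delta)^{-1/2}$, so that $\lambda\log n\to0$. Let $\varphi_j^*$ be the convolution of $\varphi_j$ with the Fejér density $(1-\cos\Omega x)/(\pi\Omega x^2)$. This density has mass at most $2\lambda$ outside $[-\lambda\Delta,\lambda\Delta]$.

At points farther than $\lambda\Delta$ from all cell endpoints, $|\varphi_j^*-\varphi_j|\le6\lambda\log n$. Within $\lambda\Delta$ of an endpoint, $\varphi_j^*$ exceeds the larger of the two adjacent values of $\varphi_j$ by at most $6\lambda\log n$. Summing over the cells gives, uniformly in $j$,
$$
\int_\Theta|e^{\varphi_j^*}-e^{\varphi_j}|=o(1)\int_\Theta e^{\varphi_j}.\tag{7}
$$

**Unbiased estimation.** With $\hat\varphi_j(u)=\int e^{-\mathrm iux}\varphi_j(x)dx$, define the real function
$$
d_j^*(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\hat\varphi_j(u)\Big(1-\frac{|u|}\Omega\Big)e^{u^2/(2n)+\mathrm iux}\,du .
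$$
Since $E_\theta e^{\mathrm iu\bar X}=e^{\mathrm iu\theta-u^2/(2n)}$, we have $E_\theta d_j^*(\bar X)=\varphi_j^*(\theta)$. Also
$$
|d_j^*|\le M_0:=\lceil|\Theta|\,\Omega\,e^{n^\gamma/2}\log n\rceil=e^{o(n)}.
$$
Use the construction of Section 3.1 with $d_j=d_j^*+M_0$ and $M=2M_0$, and put $m_n^0=(nJM)^4e^{n\epsilon_n^2}$. Lemma 3 gives (a) and (b).

For (c), put $\tilde\psi_n=\exp(\varphi^*_{\ell(X_o)})/(n^2\Delta)$ on $\Theta$. For a suitable $c_n$,
$$
c_n\pi(\theta)K(\theta)e^{\hat H(\theta)}=\frac{\pi(\theta)}{\pi(\theta_o)}R(\theta)\tilde\psi_n(\theta).
$$
By (6) and (7), $\int_\Theta|\tilde\psi_n-\psi_n|\to0$ in probability. On $\{|\theta-\bar X_o|\le\epsilon_n\}$, the factor multiplying $\tilde\psi_n$ tends to one in $L^1$, uniformly. Elsewhere its mean is bounded, and both $\psi_n$ and $\tilde\psi_n$ have vanishing mass by (C1). This proves (1). $\square$

## Appendix C. Proofs of Results in Section 4

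Until the proof of Theorem 2, assume that $m/n^{1/4}\to\infty$ and $\log m=o(n)$. In this appendix put
$$
q=r/2,\qquad \Lambda=\log(m/n^{1/4}),\qquad \delta=(4\Lambda/n)^{1/4}.
$$
Then $\Lambda\to\infty$, $\Lambda=o(n)$, $\delta\to0$, $\delta^2\sqrt n\to\infty$ and $m\delta=e^{\Lambda(1+o(1))}$.

For a data set $x$ with residuals $e_j=x_j-\bar x$, define
$$
P_l=\sum_j\Big(\frac{e_j}{\delta\sqrt n}\Big)^l,\qquad W=\delta^{-2}-P_2,\qquad \zeta=\max_{3\le l\le r}|P_l|^{1/l},\qquad B=1+|W|^{1/2}+\zeta,
$$
with $\zeta=0$ if $r=2$. These variables are independent of the sample mean, and their law is free of $\theta$. Call a data set *$\eta$-regular* if $|W|\le1+\eta$ and $\zeta\le\eta$.

**Lemma 4.** *Fix $\eta\in(0,1)$ and $a\ge0$. Then:*

*(i) $EB^a=O(1)$, and $W,\zeta\to0$ in probability;*

*(ii) $m\delta\,E[B^a;\ \text{not }\eta\text{-regular}]\to0$;*

*(iii) $m\delta\,P(|W+1|\le\eta,\ \zeta\le\eta)\to\infty$.*

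*Proof.* The variable $W$ has the law of $(n-\chi^2_{n-1})/(2\sqrt{n\Lambda})$. The moderate deviation principle for independent sums with exponential moments (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives, for fixed $x>0$,
$$
P(\pm W>x)=\exp\{-x^2\Lambda(1+o(1))\}.\tag{8}
$$

We also use the inequality $\|f-Ef\|_b\le C\sqrt b\,\||\nabla f|\|_b$, valid for $b\ge2$ and integrable locally Lipschitz functions of a standard normal vector (Pisier, 1986). The $\ell_2$ and $\ell_4$ norms $|e|_2$ and $|e|_4$ of the residual vector are 1-Lipschitz. Hence
$$
\||e|_2\|_\Lambda\le C\sqrt n,\qquad \||e|_4\|_{2\Lambda}\le C(n^{1/4}+\sqrt\Lambda)=o(\delta\sqrt n).
$$
The gradients of $\sum e_j^2$ and $\sum e_j^3$ have norms at most $2|e|_2$ and $3|e|_4^2$. A second application gives
$$
\|W\|_\Lambda\le C,\qquad \Big\|\sum e_j^3\Big\|_\Lambda\le C\sqrt\Lambda(\sqrt n+\Lambda)=o\{(\delta\sqrt n)^3\}.
$$
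For $l\ge4$ we have $|P_l|^{1/l}\le|e|_4/(\delta\sqrt n)$. Thus $\|\zeta\|_\Lambda\to0$ and $\|B\|_\Lambda\le C$. Together with (8), this proves (i).

Markov's inequality gives $P(\zeta>\eta)\le e^{-3\Lambda}$ for large $n$. By (8), the probability of not being $\eta$-regular is then at most $e^{-(1+\eta)\Lambda}$ for large $n$. Hölder's inequality gives (ii). Finally, (8) at $x=1-\eta$ shows that the probability in (iii) is eventually at least $e^{-(1-\eta)\Lambda}$. $\square$

**An affine change of coordinates.** All power series below are taken modulo $z^{r+1}$. Let $G_x(z)=\sum_{l=0}^rU_l(x)z^l/l!$, with $U_0=1$. Adding $b$ to all the data multiplies $G_x$ by $e^{bz}$.

If $\Gamma$ has the Gamma law with shape $n+1$ and unit scale, then $E\Gamma^{-l}=(n-l)!/n!$. Hence $G_x(z)=E_\Gamma\prod_j(1+zx_j/\Gamma)$.

Define $y=(y_1,\dots,y_r)$, with $y_0=1$, by
$$
\sum_l\frac{y_lz^l}{l!}=\exp\Big\{-\frac{\sqrt n\bar X_o}{\delta}z+(1+\delta^{-2})\frac{z^2}2\Big\}\,G_x\Big(\frac{\sqrt n}\delta z\Big).
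$$
Given $X_o$, this is an invertible affine function of $s$, so we may use it to compute $K$. Put $V=\sqrt n(\bar x-\bar X_o)$, $v=V/\delta$ and $Q=n/\Gamma$. The series equals $e^{vz}A(z)$, where
$$
A(z)=\sum_ja_jz^j=E_\Gamma\exp\Big\{\Big(1+Q^2W+\frac{1-Q^2}{\delta^2}\Big)\frac{z^2}2+\sum_{l=3}^r\frac{(-1)^{l-1}}lQ^lP_lz^l\Big\}.
$$
In each $L^a$ we have $Q-1=O(n^{-1/2})=o(\delta^2)$. This has two consequences.

- We have $a_0=1$ and $|a_j|\le CB^j$.
- For $\eta$-regular data, the $a_j$ are within $C\eta+o(1)$ of the coefficients of $e^{\sigma z^2/2}$, where $\sigma=\max(1+W,0)$.

A polynomial $p(v)=\sum_{l\le r}p_lv^l$ defines the affine function
$$
p[y]=\sum_lp_ly_l=\sum_ja_jp^{(j)}(v).\tag{9}
$$
The observed data have $v=0$. By Lemma 4(i), $y_o\to\mu=(EZ,\dots,EZ^r)$ in probability.

At $\theta=\bar X_o+t/\sqrt n$, the replicates have $V_i\sim N(t,1)$, independently of their residuals. In particular,
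$$
P(|v_i|<x\mid\text{residuals})\le\delta x\quad\text{for all }t\text{ and }x>0.\tag{10}
$$

**Lemma 5.** *Along any sequence of observed data with $y_o\to\mu$, the following hold at $\theta=\bar X_o+t/\sqrt n$.*

*(a) For large $n$ and all $t$, $\|K\|_2\le C\delta^r(1+|t|)^{-r}$.*

*(b) For fixed $t$, $K/\delta^r\to q!\,e^{-r\mathcal L(t)}$ in probability.*

*Proof.* (a) By (9), there is a $C_0$ such that $|v|\ge C_0B$ implies $y_r\ge v^r/2$. Let $\Xi$ be the largest of 1 and those $B_i$ for which $|v_i|<C_0B_i$. Regular data have $B\le4$. So (10) and Lemma 4(ii) show that each moment of $\Xi$ is bounded, uniformly in $t$.

For a large constant $C_1$, every replicate satisfies $y_{ir}+C_1\Xi^r\ge v_i^r/2$. Lemma 1(a) gives
$$
K\le C\,\Xi^r\delta^r\prod_i|V_i|^{-r/m}.
$$
For $m\ge8r$, Jensen's inequality gives
$$
E\prod_i|V_i|^{-4r/m}\le\big(E|t+Z|^{-1/2}\big)^{8r}\le C(1+|t|)^{-4r}.
$$
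The Cauchy–Schwarz inequality proves (a).

(b) **Upper bound.** Let $H_q$ be the monic Hermite polynomial, so that $EH_q(Z)^2=q!$. Fix $\epsilon\in(0,1)$ and put $p=H_q^2+\epsilon$. Then $p[y_o]\to q!+\epsilon$, and $p(v)\ge c(1+|v|)^r$ for some $c=c(\epsilon)>0$.

Take $\eta$ small and $n$ large. By (9) and Jensen's inequality, an $\eta$-regular replicate satisfies
$$
p[y]\ge Ep(v+\sqrt\sigma Z)-\{C\eta+o(1)\}(1+|v|)^r\ge\tfrac c2(1+|v|)^r .
$$
Any replicate with $|v|\ge B/\eta$ satisfies $p[y]\ge(1-C\eta)v^r$.

By (10) and Lemma 4(ii), with high probability all replicates with $|v_i|<B_i/\eta$ are $\eta$-regular. Their expected proportion is at most $\delta EB/\eta\to0$. Lemma 1(a) therefore gives
$$
K\le\frac{q!+\epsilon+o_P(1)}{1-C\eta}\,\delta^r\prod_i|V_i|^{-r/m}.
$$
The product tends to $e^{-r\mathcal L(t)}$ by the law of large numbers. Let $\eta\to0$ and then $\epsilon\to0$.

**Lower bound.** Fix $\epsilon>0$ and take $u_i=q!\,\delta^r/\{m(|V_i|+\epsilon)^r\}$. Then $u\to0$. By (9) and Lemma 4(i), $E|\delta^ly_{il}-V_i^l|=O(\delta)$. Hence, in probability, $\sum_iu_iy_{il}\to0$ for $l<r$, and
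$$
\sum_iu_iy_{ir}\to\tau:=q!\,E\frac{(t+Z)^r}{(|t+Z|+\epsilon)^r}<q!.
$$
The point $s^*$ of Lemma 1(b) thus tends to $\mu^*=\mu-(0,\dots,0,\tau)$.

We claim that $\mu^*$ is interior to the convex hull of the curve $(v,\dots,v^r)$, $v\in\mathbb R$. If not, separation gives a nonzero polynomial $p\ge0$ of degree at most $r$ with $p[\mu^*]\le0$. Write $p$ as a sum of squares and expand in Hermite polynomials. This gives $Ep(Z)\ge q!\,p_r$, so
$$
p[\mu^*]=Ep(Z)-\tau p_r\ge(1-\tau/q!)\,Ep(Z)>0,
$$
a contradiction.

It follows that $\mu^*$ is interior to the hull of finitely many points of the curve. Let $v'$ be the parameter of one of them. By Lemma 4(iii) and independence, with high probability some replicate has $|v_i-v'|$, $|W_i+1|$ and $\zeta_i$ all at most $\eta$. Its $y_i$ is within $C\eta+o(1)$ of that point of the curve.

Taking $\eta$ small shows that $s^*$ lies in the hull of the replicates with high probability. Lemma 1(b) then gives
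$$
K\ge q!\,\delta^r\prod_i(|V_i|+\epsilon)^{-r/m}.
$$
Apply the law of large numbers and let $\epsilon\to0$. $\square$

*Proof of Theorem 2.* We begin with (b). Every subsequence has a further subsequence along which $y_o\to\mu$ and $\bar X_o\to\theta_o$ almost surely. It is enough to prove (1) along such a subsequence.

Lemma 2 applies, because Minkowski's inequality bounds the moments of each $U_l$. Shifting the data by $b$ transforms $s$ by an affine map. Its linear part and the inverse of that part both have norm at most $e^{C|b|}$, so $\hat H$ changes by at most $C|b|$. Therefore, uniformly on $\Theta$,
$$
\big\|e^{\hat H(\theta)-h_n(\theta_o)}-1\big\|_2\le C|\theta-\theta_o|+o(1).
$$
Put $\theta=\bar X_o+t/\sqrt n$. By Lemma 5, for each fixed $t$,
$$
\frac{\pi(\theta)K(\theta)e^{\hat H(\theta)-h_n(\theta_o)}}{\pi(\theta_o)\,q!\,\delta^r}\to e^{-r\mathcal L(t)}\quad\text{in }L^1 .
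$$
For all $t$, the mean of the left side is at most $C(1+|t|)^{-r}$. Since $r\ge2$, dominated convergence gives (1).

For (a), first let $m/n^{1/4}\to\infty$. The value $\theta_o$ corresponds to $t=\sqrt n(\theta_o-\bar X_o)$, which is standard normal and independent of $y_o$. The conditional law of $K$ depends only on $t$ and $y_o$. So Lemma 5(b) and dominated convergence give $P\{K(\theta_o)>0\}\to1$.

Conversely, let $S^2$ be the unbiased sample variance. Since $U_2=\bar X^2-S^2/n$, the quantity
$$
n(U_2-2\bar X_oU_1+\bar X_o^2)=V^2-S^2
$$
is affine in $s$. Feasibility therefore requires $V_i^2\le S_i^2-S_o^2$ for some $i$.

The event $|S_o^2-1|\le2/\sqrt{n-1}$ has probability at least $1/2$. On this event, each $i$ meets the requirement with conditional probability at most $E|S_i^2-S_o^2|^{1/2}\le Cn^{-1/4}$. Hence
$$
P\{K(\theta_o)=0\}\ge\tfrac12(1-Cn^{-1/4})^m.
$$
This is bounded away from zero along any subsequence on which $m/n^{1/4}$ is bounded.

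For (c), the density $\Psi_r$ is positive and symmetric. By (b), the endpoints of the interval are $\bar X_o\pm\{c_r+o_P(1)\}/\sqrt n$, which gives the stated coverage.

Differentiating the normal density gives $\mathcal L'(t)=E[Z\log|t+Z|]$ and $\mathcal L''(t)=E[(Z^2-1)\log|t+Z|]$. Gaussian integration by parts, applied to $(t+z)\log|t+z|$, yields $\mathcal L''+t\mathcal L'=1$. Hence
$$
\mathcal L'(t)=e^{-t^2/2}\int_0^te^{u^2/2}du .
$$
So $\mathcal L$ increases strictly with $|t|$, and $\mathcal L''(0)=1$. As $e^{-2\mathcal L}$ is integrable, Laplace's method shows that $r^{-1/2}\Psi_r(t/\sqrt r)$ converges in $L^1$ to the standard normal density. Both asymptotic formulas follow. $\square$
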